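# Entrainment and chaos in quasi-convex optimisation via Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high-pass filter is known to make the tuning of a classical extremum seeking scheme independent of the magnitude of the cost. This paper asks whether the filtered scheme, like the unfiltered one, always settles to a motion with the period of the dither. We prove that its bounded trajectories do so below a gain that depends only on the Lipschitz constant $L$ of the cost, and that this gain is infinite exactly when $L\le1$. Without a bound on $L$, no gain is small enough. For every gain $\gamma$ and every dither amplitude, every smooth map $(p,q)\mapsto(F(p)-e^{-\gamma}q,\,p)$ is a limit of rescaled period maps of the scheme on strictly quasi-convex costs. Stable subharmonics, horseshoes and strange attractors therefore occur at every tuning.

## 1 Introduction

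Extremum Seeking (ES) minimises an unknown cost by correlating its measured value with a periodic dither. The standard stability results are the local one of [3] and the semi-global practical ones of [4]. Mimmo, Marconi and Notarstefano [1] revisited two schemes of [4] through Fourier series and covered strictly quasi-convex costs. They showed that, with a high-pass filter (HPF), the admissible gain $\gamma$ depends on the Lipschitz constant of the cost rather than on its magnitude. Non-convex and globally Lipschitz costs are treated in [2].

Practical stability confines the trajectories to a small set but does not describe their motion inside it. The unfiltered scheme is a scalar periodic equation, so by Massera's theorem [5] each bounded trajectory converges to a solution with the period of the dither, whatever the gain and the cost. Karafyllis and Krstić [6] recently brought this fact to ES and gave conditions for uniqueness of the limit. The filter adds a second state, and the argument no longer applies.

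For filtered schemes, [3] provides a locally attracting periodic solution when the parameters are small for the given cost, and [7] gives finite-gain error bounds. Coexisting periodic solutions are found for dynamic plants in [8], where doubled periods and chaos are mentioned as possibilities. A numerical bifurcation analysis of ES is given in [9]. We know of no earlier proof that the filtered scheme can be chaotic on a static cost, nor of a convergence result for it that is uniform over all costs with a given Lipschitz constant.

This paper makes two contributions.

First, convergence of bounded trajectories to a periodic solution is guaranteed by a gain bound that depends on the Lipschitz constant $L$ alone. The bound can be dropped if and only if $L\le 1$.

Second, at any fixed tuning, strictly quasi-convex costs reproduce every generalised Hénon map with Jacobian $e^{-\gamma}$ to any accuracy. The dependence on $L$ thus cannot be removed, even for costs with a single critical point.

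Several tools are borrowed. The case $L\le1$ reduces, in suitable coordinates, to the monotonicity argument of [10, 11]. The example for $L>1$ is a piecewise linear relaxation oscillation in the spirit of [12]. Rescaling to Hénon-type maps comes from the theory of homoclinic tangencies [13, 16], and the amplification of weak kicks by shear appears in [14].

Section 2 states the problem. Sections 3 and 4 present the two contributions, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Formulation

We consider costs $h:\mathbb R\to\mathbb R$ subject to the first, or to both, of the following assumptions.

**Assumption 1.** The function $h$ is $C^1$ and $|h'|\le L$ for some $L>0$.

**Assumption 2.** The function $h$ is $C^\infty$ and, for some $c_h>0$,
$$h'(x)\operatorname{sign}(x)\ge c_h\min\{|x|,1\}\qquad\forall x\in\mathbb R.$$

**Remark 1.** Under Assumption 2, $h$ is strictly quasi-convex and its only critical point is the non-degenerate minimiser $x^\star=0$. The assumptions of [1] hold with $m=h$, $A=0$ and $\alpha(s)=c_h\int_0^s\min\{r,1\}\,dr$. Assumption 2 only constrains the costs built in Section 4.

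With $u(t)=\sin(2\pi t)$ and $\gamma,\delta>0$, the HPF-ES scheme of [1, 4] is
$$
\dot x=-\gamma\big(h(x+\delta u)-\bar y\big)u,\qquad 
\dot{\bar y}=\gamma\big(h(x+\delta u)-\bar y\big).\tag{1}
$$
Under Assumption 1 its solutions are global. The *period map* $\Pi$ sends the state at time $0$ to the state at time $1$. A trajectory is *entrained* if it converges to a $1$-periodic solution or, equivalently, if its $\Pi$-orbit converges. The problem is to decide when all bounded trajectories are entrained.

**Remark 2.** A scheme with adaptation gain $k$, filter cut-off $\omega_h$ and dither frequency $\omega$ reduces to (1) with cost $kh/\omega_h$ and $\gamma=2\pi\omega_h/\omega$. Using a single gain in (1) is therefore no restriction.

Divide both states by $\delta$, replace $h$ by $h(\delta\,\cdot)/\delta$, and rescale the period to $2\pi$. This preserves $L$ and both assumptions. With $g:=\gamma/2\pi$, and writing $y$ for the filter state, we obtain
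$$
\dot x=-g\big(h(\theta)-y\big)\sin t,\qquad \dot y=g\big(h(\theta)-y\big),\qquad \theta:=x+\sin t.\tag{2}
$$
We work with (2) from now on, and call $\theta$ the *probe*.

### 2.1 Comments on averaging-based analyses

Let
$$
a(x):=\frac1{2\pi}\int_0^{2\pi}h(x+\sin t)\,dt,\qquad b(x):=\frac1{2\pi}\int_0^{2\pi}h(x+\sin t)\sin t\,dt .
$$
These are half the Fourier coefficients $a_0$ and $b_1$ used in [1]. The average system
$$\dot x_a=-g\,b(x_a),\qquad \dot y_a=g\big(a(x_a)-y_a\big)$$
is a cascade whose bounded trajectories all converge to equilibria, and the gain merely rescales its time. It thus predicts entrainment in every case. Standard averaging confirms this near a hyperbolic equilibrium, for gains that are small for the given cost. Under Assumption 1 the equilibria may be degenerate or non-isolated, so a uniform statement needs another argument.

## 3 Entrainment of the HPF-ES Algorithm

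We study the increments $\Delta_n=(\xi_n,\eta_n):=z_{n+1}-z_n$ of an orbit $z_n=(x_n,y_n)$ of $\Pi$.

**Lemma 1.** *Let Assumption 1 hold and let $\gamma$ be small enough in terms of $L$. Along every orbit, for all large $n$, we have $\Delta_n=O(\gamma)$, $\xi_n=-\gamma b(x_n)+O(\gamma^2)$ and*
$$
\Delta_{n+1}=\left[\begin{pmatrix}1-\gamma b'(x_n)&0\\ \gamma a'(x_n)&1-\gamma\end{pmatrix}+O(\gamma^{3/2})\right]\Delta_n .\tag{3}
$$
*Moreover, $|b'(x)-b'(\tilde x)|=O(|x-\tilde x|^{1/2})$. All the implied constants depend only on $L$.*

Define the *entrainment gain* $\gamma_e(L)\in[0,\infty]$ as the supremum of the numbers $\bar\gamma\ge0$ with the following property: for every $\gamma\in(0,\bar\gamma)$, every $\delta>0$ and every cost satisfying Assumption 1 with constant $L$, all bounded trajectories of (1) are entrained.

**Theorem 1.**

- *a) $\gamma_e(L)>0$ for every $L>0$.*
- *b) $\gamma_e(L)=\infty$ if and only if $L\le1$.*

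Item a) is uniform in the dither amplitude, in the magnitude and shape of the cost, and in the initial state of the filter. Only the values of $h$ on the range of the probe matter, so $L$ can be taken as the Lipschitz constant on that range. Sufficient conditions for boundedness are given in [1, Theorem 1] and [2, Theorem 2].

In the notation of Remark 2, item b) says that $kL\le\omega_h$ guarantees entrainment of bounded trajectories at every dither frequency and amplitude, and that no weaker bound on $kL/\omega_h$ does.

## 4 Chaos in the HPF-ES Algorithm

Now fix $\gamma,\delta>0$ arbitrarily, and let $\lambda$ range over a compact interval $\Lambda$. A smooth family of planar maps is *realisable* if, for all $r$ and $R$, it can be approximated arbitrarily well in $C^r(\Lambda\times[-R,R]^2)$ by families $\Phi^{-1}\circ\Pi_\lambda\circ\Phi$. Here $\Phi$ is an invertible affine map, and $\Pi_\lambda$ is the period map for a smooth family of costs satisfying Assumptions 1–2, with $L$ unrestricted. Realisability is preserved by affine conjugacy and by smooth convergence on compact sets.

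With $H:=gh$ and $Y:=gy$, system (2) reads
$$
\dot x=-\big(H(\theta)-Y\big)\sin t,\qquad \dot Y=g\big(H(\theta)-Y\big).\tag{4}
$$
Call a $2\pi$-periodic solution *regular* if its probe attains its maximum $\theta_m$ at a single time $t_m$ per period, with $t_m\in(0,\pi)$, $\theta_m>0$ and $\ddot\theta(t_m)<0$. Let $P$ be its monodromy matrix from $t_m$ to $t_m+2\pi$, and set
$$
d:=(1,\,-g/\sin t_m)^\top,\qquad \Gamma:=-e_1^\top Pd,\qquad e_1:=(1,0)^\top .
$$
Raising the cost near $\theta_m$ kicks the state in the direction $-d$. The number $\Gamma$ measures the effect of this kick on $x$ one period later. The next lemma makes this effect arbitrarily large while the multipliers stay bounded.

**Lemma 2.** *For every $\tau<0$ there is a sequence of costs satisfying Assumptions 1–2, with regular periodic solutions, along which*
$$\operatorname{tr}P\to\tau,\qquad \det P\to e^{-\gamma},\qquad \Gamma\to+\infty .$$

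These costs are shallow, nearly parabolic wells with a deep and narrow notch at the minimiser. Crossing the notch hardly moves $x$, but it shifts the filter state by an amount that is very sensitive to the crossing time.

To shape the kick, call a smooth family $\psi=\psi_\lambda$ *admissible* if its members are nondecreasing, have bounded derivative, and vanish on a common half-line $(-\infty,-S]$, $S>0$. For $\nu\ge0$ define
$$
N_\nu(p):=\int_{\mathbb R}\psi\big(\xi(s)-s^2\big)\,ds,\qquad \frac{d\xi}{ds}=-\nu\,\psi(\xi-s^2),\quad \xi(-\infty)=p.\tag{5}
$$
Since $\xi\le p$, the integrand vanishes for $s^2\ge p+S$. Hence $N_\nu(p)$ is smooth in $(\nu,\lambda,p)$.

**Lemma 3.** *Let a cost satisfying Assumptions 1–2 have a regular periodic solution with $\Gamma>0$ and $P_{12}\ne0$, and put $\nu=1/\Gamma$. For every admissible $\psi$, the family*
$$
(p,q)\mapsto\big((\operatorname{tr}P)\,p-(\det P)\,q+N_\nu(p),\ \ p-\nu N_\nu(p)\big)\tag{6}
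$$
*is realisable.*

The function $N_0$ is an Abel transform of $\psi$. Inverting it gives the main result.

**Theorem 2.** *For all $\gamma,\delta>0$ and every smooth family $F_\lambda:\mathbb R\to\mathbb R$, the family*
$$
\mathcal H_\lambda(p,q):=\big(F_\lambda(p)-e^{-\gamma}q,\ p\big)
$$
*is realisable.*

As in [16], a *strange attractor* is a compact invariant set whose basin has nonempty interior and which contains a dense orbit with a positive Lyapunov exponent.

**Corollary 1.** *Let $\gamma,\delta>0$ be arbitrary. Among the costs satisfying Assumptions 1–2:*

- *a) for any positive integers $n_1,\dots,n_k$, there is one for which $\Pi$ has $k$ distinct exponentially stable periodic orbits of minimal periods $n_1,\dots,n_k$;*
- *b) for any $k\ge2$, there is one for which $\Pi$ has a hyperbolic invariant set conjugate to the full shift on $k$ symbols;*
- *c) there is a smooth family $h_\lambda$ such that an iterate of $\Pi_\lambda$ has a strange attractor for a set of $\lambda$ of positive Lebesgue measure.*

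*In particular, $\gamma_e(L)\to0$ as $L\to\infty$.*

**Remark 3.** Items a) and b) persist under perturbations of $h$ that are $C^1$-small on a sufficiently large compact interval. Approximating $h'(x)/x$ there by an everywhere positive polynomial shows that they also occur for polynomial costs with a single critical point.

**Remark 4.** The costs built here are steep and the invariant sets are small, so there is no conflict with the practical stability results of [1, 2]. The filter is essential: on the same costs and at the same tuning, every bounded trajectory of the unfiltered scheme is entrained [5, 6].

## 5 Conclusions

The high-pass filter removes the dependence of the tuning on the magnitude of the cost, but it also removes the unconditional entrainment of the basic scheme. A gain bound depending only on the Lipschitz constant restores entrainment, and is unnecessary exactly when that constant is at most one. Without a Lipschitz bound, quasi-convex costs produce chaos at every tuning.

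Two questions remain open. Our example for $L$ slightly above one is not quasi-convex, so the threshold may be larger within that class. Moreover, the notch of Lemma 2 is not convex, and we do not know whether a convex cost can prevent entrainment.

## Appendix A: Proof of Lemma 1

Note that $|b|,|a'|,|b'|\le L$. Put $w:=y-a(x)$. Then $|h(\theta)-y|\le L+|w|$ and $|\dot w|\le g(1+L)(L+|w|)$. Over the $n$-th period the state therefore moves by $O(\gamma(1+|w_n|))$, and
$$
\Delta_n=-\gamma\big(b(x_n),\,w_n\big)+O\big(\gamma^2(1+|w_n|)\big).
$$
For small $\gamma$ this gives $|w_{n+1}|\le(1-\gamma/2)|w_n|+O(\gamma)$. Hence $w_n=O(1)$ for large $n$, and the first two estimates follow.

Next, let $f(t)$ be $1$ or $\sin t$, let $\bar x$ be a constant, and suppose that $\|x(\cdot)-\bar x\|_{C^1}\le\rho^2<1$. We claim that
$$
\int_0^{2\pi}\big[h'(x(t)+\sin t)-h'(\bar x+\sin t)\big]f(t)\,dt=O(\rho).\tag{7}
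$$
The set where $|\cos t|\le\rho$ contributes $O(\rho)$. Elsewhere the bracket equals $(\dot E+O(\rho^2))/\cos t$, where
$$E(t):=h(x(t)+\sin t)-h(\bar x+\sin t)=O(\rho^2).$$
On that set $f/\cos t$ has supremum and total variation $O(1/\rho)$, so integration by parts proves (7). Taking $x(\cdot)$ constant gives the Hölder estimate.

A trajectory starting on the segment $[z_n,z_{n+1}]$ satisfies $\|x(\cdot)-x_n\|_{C^1}=O(\gamma)$ over one period. Along it, the variational equation gives
$$
D\Pi=I+g\int_0^{2\pi}\begin{pmatrix}-h'(\theta)\sin t&\sin t\\ h'(\theta)&-1\end{pmatrix}dt+O(\gamma^2).
$$
By (7) this has the form of the bracket in (3). Integrating $D\Pi$ along the segment proves (3). ∎

## Appendix B: Proof of Theorem 1

### Item a)

Take a bounded orbit and discard an initial part, so that Lemma 1 applies for all $n\ge0$. Throughout, $\gamma$ is small in terms of $L$ only. Put $\epsilon:=\gamma^{1/4}$, and call $n$ *vertical* if $|\xi_n|\le\epsilon|\eta_n|$. By (3), a vertical $n$ satisfies
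$$|\eta_{n+1}|\le(1-\gamma/2)|\eta_n|,\tag{8}$$
and a non-vertical $n$ satisfies
$$
\frac{\xi_{n+1}}{\xi_n}=1-\gamma b'(x_n)+O(\gamma\epsilon),\qquad \frac{\epsilon|\eta_{n+1}|}{|\xi_n|}\le1-\gamma+O(\gamma\epsilon).\tag{9}
$$
We show that $\sum|\Delta_n|<\infty$ in each of three exhaustive cases.

*Case 1: finitely many indices are vertical.* By (9), $\xi_n$ eventually has constant sign. Since $x_n$ is bounded, $\sum|\xi_n|<\infty$. Moreover, $|\eta_n|<|\xi_n|/\epsilon$ for large $n$.

*Case 2: some vertical $m$ has $b'(x_m)>1/4$.* Then $\xi_m=O(\gamma\epsilon)$, so $b(x_m)=O(\epsilon)$. By the Hölder estimate, $b'\ge1/8$ on $[x_m-\rho,x_m+\rho]$ for some $\rho=\rho(L)>0$. The increasing map $x\mapsto x-\gamma b(x)$ moves both endpoints of this interval inwards by at least $\gamma(\rho/8-O(\epsilon))$. This dominates the $O(\gamma^2)$ error in $\xi_n$, so $x_n$ stays in the interval for all $n\ge m$. By (3), the norm $16L|\xi_n|+|\eta_n|$ then contracts at each step by the factor $1-\gamma/16+O(\gamma^{3/2})<1$.

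*Case 3: infinitely many vertical $m$ have $b'(x_m)\le1/4$.* Fix such an $m$ and suppose that $n+1,\dots,m$ are vertical. By (8),
$$|x_m-x_n|\le|\xi_n|+2\epsilon|\eta_{n+1}|/\gamma=O(\epsilon),$$
so $b'(x_n)\le1/2$. If $n$ were not vertical, (9) would give $|\xi_{n+1}|>\epsilon|\eta_{n+1}|$, a contradiction. By backward induction all $n\le m$ are vertical. Since $m$ is arbitrarily large, all indices are vertical, and (8) gives exponential decay of $\Delta_n$.

### Item b), sufficiency

Let $(\xi,\eta)(t):=(x,y)(t+2\pi)-(x,y)(t)$. Write $h(\theta(t+2\pi))-h(\theta(t))=k(t)\xi(t)$, with $k$ continuous and $|k|\le L\le1$. Then $p:=\xi+\eta$ and $q:=\xi-\eta$ satisfy
$$
\begin{aligned}
\dot p&=\tfrac g2(1-\sin t)\big[(1+k)q-(1-k)p\big],\\
\dot q&=\tfrac g2(1+\sin t)\big[(1-k)p-(1+k)q\big].
\end{aligned}
$$
The off-diagonal coefficients are nonnegative, so the quadrants $\{p,q\ge0\}$ and $\{p,q\le0\}$ are forward invariant. If neither is ever entered, then $p$ and $q$ never vanish. In all cases $x_n+y_n$ and $x_n-y_n$ are eventually monotone, so a bounded orbit converges.

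### Item b), necessity

Let $L>1$ and fix $c>0$ small in terms of $L$. Let $h=0$ for $|\theta|\le1/L+c/2$. On each side, let $h$ descend along a *flank* of slope $\mp L$ and then stay constant. The heights of the right and left flanks are $A_+>1$ and $A_-<1$, defined by
$$(A_+-1)e^{A_+}=3,\qquad A_-^2=1/2.$$
We compute the limit of $\Pi$ as $g\to\infty$ for $|y(0)|\le1$ and $x(0)=c/2-s$, with $c/20\le|s|\le c$. All estimates are uniform in these data. Since $h$ is bounded, $y$ is bounded independently of $g$.

Put $v:=\dot y$, so that $\dot x=-v\sin t$ and $\dot\theta=\cos t-v\sin t$. On a flat piece $\dot v=-gv$. After a time $g^{-1/2}$ there, $v$ is $O(ge^{-\sqrt g})$ and $x$ is constant in the limit. The initial relaxation does not move $x$ in the limit, because $\sin0=0$.

On the right flank,
$$
\dot v=g\big[(L\sin t-1)v-L\cos t\big].\tag{10}
$$
The crossings below occur with $\sin t=1/L+O(c)$, so $\cos t$ is bounded away from zero. By (10), $v$ takes the sign of $-\cos t$ after a negligible time, and it keeps that sign on the flank and on the next flat piece. The probe therefore crosses the flank monotonically, and does not turn back before $\cos t$ changes sign.

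On either flat piece adjacent to this flank, put $s:=\theta_e-x-1/L$, where $\theta_e$ is the corresponding end of the flank. The probe enters the flank when $\sin t=1/L+s$. Let $A$ be the height of the flank, and let upper signs refer to descent and lower signs to ascent.

- If $s<0$, equation (10) is stable and $v\to-L\cos t/(1-L\sin t)$ boundedly. In the limit $d(\sin t)/d\theta=1-L\sin t$. The flank has width $A/L$, so $s$ is multiplied by $e^{\mp A}$.
- If $s>0$, then $|\dot v|\ge gL|\cos t|$, and the crossing takes time $O(g^{-1/2})$. Over the crossing and the following relaxation, $y$ changes by $\mp A$. Since $dx=-\sin t\,dy$, the state $x$ changes by $\pm A(1/L+s)$ in the limit. As $\theta_e$ changes by $\pm A/L$, the number $s$ is multiplied by $1\mp A$.

A descent and the following ascent of the right flank thus send $s$ to $\tilde s=s$ if $s<0$, and to $\tilde s=(1-A_+)e^{A_+}s=-3s$ if $s>0$.

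By symmetry the same rules hold on the left flank. It is entered with parameter $c-\tilde s>0$, and the round trip multiplies this parameter by $1-A_-^2=1/2$. Hence $y(2\pi)\to0$, and over one period $s$ is sent to
$$
f(s)=c-\frac{c-\tilde s}{2}=\begin{cases}(c+s)/2,&s<0,\\ (c-3s)/2,&s>0.\end{cases}
$$
This map has the two-cycle $\{-c/7,\,3c/7\}$, with multiplier $-3/4$. For large $g$, the rectangle $V=\{|s+c/7|\le c/14,\ |y|\le1\}$ therefore satisfies
$$\Pi(V)\cap V=\emptyset,\qquad \Pi^2(V)\subset\operatorname{int}V.$$
For fixed $g$, both relations survive a sufficiently fine mollification of $h$, which preserves $|h'|\le L$. The trajectories starting in $V$ are bounded and not entrained. ∎

## Appendix C: Proof of Lemma 2

*Step 1: a limit system.* Let $\phi$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ near $0$, and supported in $[-\rho,\rho]$. Let $m$ satisfy Assumptions 1–2. For every $\epsilon>0$, so does
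$$
H(\theta)=\epsilon\,m(\theta)-\epsilon^{-1}\phi(\theta/\epsilon^2).
$$
Put $(x,Y)=\epsilon(X,W)$. Outside the notch $|\theta|\le\epsilon^2\rho$, system (4) becomes
$$
\dot X=-(m(\theta)-W)\sin t,\qquad \dot W=g(m(\theta)-W),\qquad \theta=\sin t+\epsilon X.\tag{11}
$$
Inside the notch, use $\sigma:=\theta/\epsilon^2$ as the independent variable. Then $\sin t=\epsilon(\epsilon\sigma-X)$. With $\tilde\phi:=\phi(\sigma)-\epsilon^2(m(\epsilon^2\sigma)-W)$, we have
$$
\dot\theta=\cos t+\tilde\phi\,(\epsilon\sigma-X),\qquad
\frac{dX}{d\sigma}=\frac{\epsilon\tilde\phi\,(\epsilon\sigma-X)}{\dot\theta},\qquad
\frac{dW}{d\sigma}=-\frac{g\tilde\phi}{\dot\theta}.
$$
At $\epsilon=0$ we have $\dot\theta=\pm1-\phi X$, which does not vanish for $|X|<1$. These equations are therefore smooth up to $\epsilon=0$. So are the times of entry into and exit from the notch, since the zeros of $\sin t$ are simple.

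It follows that the transition maps between times outside $\pi\mathbb Z$ extend smoothly to $\epsilon=0$, provided $|X|<1$ at each crossing. The limit system is (11) with $\epsilon=0$, together with the jumps
$$
W\mapsto W-K(X)\ \text{ at }t\equiv0,\qquad W\mapsto W-K(-X)\ \text{ at }t\equiv\pi\pmod{2\pi},
$$
where
$$K(X):=g\int_{-\rho}^{\rho}\frac{\phi(\sigma)}{1-\phi(\sigma)X}\,d\sigma .$$

*Step 2: a periodic solution with prescribed slopes.* Let $\kappa_0,\kappa_\pi>0$ be given. We have $K'(1/2)\le8g\rho$, and $K'(X)\to\infty$ as $X\uparrow1$. For small $\rho$ there are thus $X_0,X_\pi\in(1/2,1)$ with $K'(X_i)=\kappa_i$. By the Cauchy–Schwarz inequality, $K(X_i)^2\le2g\rho\kappa_i$.

Take $m(\theta)=m_2\theta^2+m_3\theta^3$ on $[-1,1]$. Let $W$ be the periodic solution of $\dot W=g(m(\sin t)-W)$ with jumps $-K(X_0)$ at $0$ and $-K(X_\pi)$ at $\pi$. Expanding $\sin^2t$ and $\sin^3t$ in harmonics, we find that the increments of $X$ over $(0,\pi)$ and $(\pi,2\pi)$ are, respectively,
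$$
\mp\frac{4m_2}{3(4+g^2)}-\frac{3\pi m_3}{8(1+g^2)}+r_\pm .
$$
The terms $r_\pm=O(\sqrt\rho)$ come from the jumps and do not depend on $m_2,m_3$. Setting the increments equal to $\mp(X_0+X_\pi)$ gives
$$m_2=\tfrac34(4+g^2)(X_0+X_\pi)+O(\sqrt\rho),\qquad m_3=O(\sqrt\rho).$$
For small $\rho$ we have $m''>0$ on $[-1,1]$, so $m$ extends to a function satisfying Assumptions 1–2. The limit system then has a periodic solution with $X(0)=X_0$ and $X(\pi)=-X_\pi$.

*Step 3: its monodromy.* Put $c:=e^{-g\pi/2}$ and
$$
\beta_1:=\int_0^{\pi/2}e^{-gt}\sin t\,dt,\qquad \beta_2:=\int_0^{\pi/2}e^{-gt}\cos t\,dt,\qquad \beta:=\beta_1+c\beta_2 .
$$
These numbers are positive, and $\beta_1=1-g\beta_2$. The monodromy matrix based at $\pi/2$ is
$$
P=\begin{pmatrix}1&\beta_1\\0&c\end{pmatrix}
\begin{pmatrix}1&0\\-\kappa_0&1\end{pmatrix}
\begin{pmatrix}1&-\beta\\0&c^2\end{pmatrix}
\begin{pmatrix}1&0\\ \kappa_\pi&1\end{pmatrix}
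\begin{pmatrix}1&\beta_2\\0&c\end{pmatrix}.
$$
Thus $\det P=c^4=e^{-\gamma}$. With $d=(1,-g)^\top$, multiplication gives
$$
\begin{aligned}
\operatorname{tr}P&=(1-c^2-\beta\kappa_0)(1-c^2-\beta\kappa_\pi)+2c^2,\\
\Gamma&=(\beta_1\kappa_\pi-gc)\big[\beta-\beta_1(\beta\kappa_0+c^2)\big]-\beta_1(1-\beta_1\kappa_0).
\end{aligned}
$$
Let $\kappa_\pi\to\infty$, and determine $\kappa_0$ from $\operatorname{tr}P=\tau$. Then $\beta\kappa_0\to1-c^2>0$, so Step 2 applies, and $\Gamma/\kappa_\pi\to c\beta_1\beta_2>0$.

*Step 4: return to $\epsilon>0$.* Fix $\kappa_\pi$ large, and then fix $\kappa_0$, $\phi$ and $m$. Since $1-\tau+e^{-\gamma}>0$, the number $1$ is not an eigenvalue of $P$. By the implicit function theorem, the periodic solution persists for small $\epsilon>0$.

Its probe $\sin t+\epsilon X(t)$ tends to $\sin t$ uniformly, and in $C^2$ near $\pi/2$. The solution is therefore regular, with $t_m\to\pi/2$. Scaling both states by $\epsilon$ does not change the monodromy matrix, so $P$, $d$ and $\Gamma$ tend to the values of Step 3. A diagonal choice of $\kappa_\pi$ and $\epsilon$ completes the proof. ∎

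## Appendix D: Proof of Lemma 3

Let $z_*(t)$ be the periodic solution of (4), and write its probe as
$$\theta_*(t)=\theta_m-\omega^2(t-t_m)^2+O(|t-t_m|^3),\qquad \omega>0.$$
For $\ell>0$ define
$$
H_\ell(\theta):=H(\theta)+\frac{\nu\omega\ell}{\sin t_m}\,\psi\!\left(\frac{\theta-\theta_m}{\ell^2}\right).
$$
If $\ell^2S<\theta_m$, the added term is nondecreasing, Lipschitz and zero on $(-\infty,0]$. Hence $H_\ell$ satisfies Assumptions 1–2.

Write the state of the perturbed system as $z_*(t)+\ell^2\zeta$, with $\zeta(0)$ in a fixed compact set. The limits below hold as $\ell\to0$, with all derivatives in $\zeta(0)$ and $\lambda$.

On the window $t=t_m+\ell s/\omega$, $|s|\le T$, Taylor's formula shows that the equation for $\zeta(s)$ extends smoothly to $\ell=0$. There it reads
$$
\frac{d\zeta}{ds}=-\nu\,\psi(\zeta_1-s^2)\,d .
$$
The first component of $d$ is $1$. By (5), for all large $T$ the transition across the window therefore tends to
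$$\mathcal N(\zeta):=\zeta-\nu N_\nu(\zeta_1)\,d .$$

Before and after the window, use for the moment the unperturbed flow. In the coordinates $\zeta$, its transitions tend to the linearised flows $U_1$ on $[0,t_m]$ and $U_2$ on $[t_m,2\pi]$. Consequently $|\zeta|\le C$ on these two intervals for small $\ell$, with $C$ independent of $T$.

Since the maximum of $\theta_*$ is unique and non-degenerate, $\theta_*-\theta_m\le-c_0\ell^2T^2$ outside the window, with $c_0>0$ independent of $\ell$ and $T$. Fix $T$ with $c_0T^2>C+S$. The added term then vanishes along these trajectories outside the window, so the unperturbed flow is the true one there.

The period map thus tends to $U_2\circ\mathcal N\circ U_1$. Since $P=U_1U_2$, this map is linearly conjugate to $P\circ\mathcal N$. The linear forms
$$p:=e_1^\top\zeta,\qquad q:=e_1^\top P^{-1}\zeta$$
are coordinates because $P_{12}\ne0$. Under $P\circ\mathcal N$, the new value of $q$ is $p-\nu N_\nu(p)$, and the new value of $p$ is $e_1^\top P\zeta+\nu\Gamma N_\nu(p)$. Since $\nu\Gamma=1$ and $P=(\operatorname{tr}P)I-(\det P)P^{-1}$, this is (6). ∎

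## Appendix E: Proof of Theorem 2

For smooth $f$ vanishing near $-\infty$, let
$$
\mathcal Af(p):=\int_{\mathbb R}f(p-s^2)\,ds=\int_{-\infty}^p\frac{f(r)}{\sqrt{p-r}}\,dr .
$$
The operator $\mathcal A$ commutes with translation and differentiation, and preserves nonnegativity. Polar coordinates give Abel's identity $\mathcal A^2f'=\pi f$.

Fix $\tau<0$ and an admissible $\psi$. Along the sequence of Lemma 2 we eventually have $P_{12}\ne0$. Otherwise $-\Gamma=P_{11}$ would be an unbounded eigenvalue of matrices with bounded trace and determinant. Applying Lemma 3 and letting $\nu\to0$ shows that
$$
(p,q)\mapsto\big(\tau p+\mathcal A\psi(p)-e^{-\gamma}q,\ p\big)\tag{12}
$$
is realisable. It remains to choose $\tau$ and $\psi$, for a given $R$, so that (12) equals $\mathcal H_\lambda$ on $[-R,R]^2$ after a translation of coordinates.

After a cut-off outside $[-R,R]$, we may assume that $F_\lambda$ is supported in $[-R-1,R+1]$. Let $\chi$ be smooth and convex, zero for $p\le-R-4$, and equal to $p+R+3$ for $p\ge-R-2$. Set
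$$
\psi:=\pi^{-1}\mathcal A\big(F_\lambda'-\tau\chi'\big),\qquad\text{so that}\qquad \pi\psi'=\mathcal AF_\lambda''+|\tau|\,\mathcal A\chi'' .
$$
Both terms of $\psi'$ are bounded, and the second is nonnegative. The first vanishes for $p\le-R-1$. For $p\ge-R-1$ we have, uniformly in $\lambda$,
$$
|\mathcal AF_\lambda''(p)|\le C(p+R+4)^{-1/2},\qquad \mathcal A\chi''(p)\ge(p+R+4)^{-1/2}.
$$
Hence $\psi$ is admissible when $\tau<-C$. By Abel's identity,
$$\tau p+\mathcal A\psi(p)=F_\lambda(p)-\tau(R+3)\qquad\text{for }|p|\le R .$$

Finally, replace $\psi$ by the admissible family $\psi(\cdot-p_0)$, and move the origin to $(p_0,p_0)$. This adds $(\tau-1-e^{-\gamma})p_0$ to the first component of (12). The coefficient of $p_0$ is nonzero, so $p_0$ can be chosen to cancel the constant $-\tau(R+3)$. ∎

## Appendix F: Proof of Corollary 1

Put $B:=e^{-\gamma}\in(0,1)$. The orbits of $\mathcal H$ are the sequences satisfying $p_{i+1}+Bp_{i-1}=F(p_i)$. Any cycle of distinct numbers $p_i$ is therefore a periodic orbit for suitable values $F(p_i)$.

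*Item a).* Choose disjoint cycles of lengths $n_1,\dots,n_k$, and take $F$ locally constant near their points. There $(D\mathcal H)^2=-BI$, so the cycles are hyperbolic sinks. They persist under the $C^1$ approximation of Theorem 2.

*Item b).* Take $F(p)=M(p-i)$ for $|p-i|\le1/4$, $i=1,\dots,k$, with $M>8(k+1)$. On each of the corresponding vertical strips of $[0,k+1]^2$, the map $\mathcal H$ is affine with the same hyperbolic linear part. It stretches the $i$-th strip across the square, inside $|q-i|\le1/4$. This is a Smale horseshoe with $k$ branches, and it persists under $C^1$ approximation.

*Item c).* We use the theorem of Mora and Viana [16] on Hénon-like families, which extends [15]. For every sufficiently small $D>0$, consider the Hénon family
$$(p,q)\mapsto(1-\lambda p^2+q,\ -Dp),\qquad\lambda\in[1,3].$$
Every smooth family that is sufficiently $C^3$-close to it, on a sufficiently large compact set, has a strange attractor for a set of $\lambda$ of positive measure.

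Take $n=4j+1$ and a cycle $p_0,\dots,p_{n-1}$ of widely spaced points. Let $F_\lambda$ equal $p_{i+1}+Bp_{i-1}$ on a large neighbourhood of each $p_i$, except that near $p_0$ we add $B^{-2j}(1-\lambda(p-p_0)^2)$.

In coordinates centred on the cycle, the last $4j$ steps multiply by $B^{2j}$. Hence, on any prescribed bounded set,
$$
\mathcal H_\lambda^n(p,q)=\big(1-\lambda p^2-B^{2j+1}q,\ B^{2j}p\big).
$$
Taking $-B^{2j+1}q$ as the second coordinate gives the Hénon family with $D=B^n$. Choose $j$ large, and then apply Theorem 2 with $r=3$.

Finally, $\gamma_e$ is nonincreasing. By item a) with $n_1=2$, for every $\gamma>0$ there is an $L$ with $\gamma_e(L)\le\gamma$. Hence $\gamma_e(L)\to0$. ∎
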